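\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbK}{\mathbb K}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbU}{\mathbb U}
\newcommand{\bbV}{\mathbb V}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cald}{\mathcal D}
\newcommand{\calg}{\mathcal G}
\newcommand{\sfp}{\mathsf p}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Quasi-likelihood analysis with optimal large deviation exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}
The polynomial type large deviation (PLD) inequality of Yoshida's quasi-likelihood analysis (QLA) converts moment bounds on a random field into tail bounds for estimators. We determine the best exponent in this conversion. It is an explicit function of the available moments, the non-degeneracy of the key index and the smoothness of the field, and examples show that it is attained for all values of these parameters. Our inequality is two-sided: away from the origin it identifies the logarithm of the quasi-likelihood ratio up to an arbitrarily small relative error. It needs no rate of convergence of the observed information. Its general form allows non-differentiable fields, arbitrary scaling matrices and exponential tails. We also find the best exponent for the quasi-Bayesian estimator. Under Yoshida's conditions, a logarithmic moment of the random information suffices for convergence of its moments of every order below the exponent of the PLD inequality.

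\medskip
\noindent{\it Keywords and phrases}
Quasi-likelihood analysis, polynomial type large deviation, optimal exponent, key index, quasi-Bayesian estimator, convergence of moments, non-ergodic statistics.

\section{Introduction}
In the theory of Ibragimov and Has'minskii \cite{IH}, carried over to stochastic processes by Kutoyants \cite{Kut}, convergence of the moments of an estimator rests on a large deviation estimate for the likelihood ratio random field. Yoshida \cite{Y11} showed that an estimate with polynomially small probability $r^{-L}$ holds for general locally asymptotically quadratic (LAQ) random fields. This polynomial type large deviation (PLD) inequality is the basis of the quasi-likelihood analysis (QLA). Its uses include volatility estimation (Uchida and Yoshida \cite{UY}), L\'evy driven equations (Masuda \cite{Mas}), degenerate diffusions (Gloter and Yoshida \cite{GY}) and regularized estimation (Masuda and Shimizu \cite{MS}, Kinoshita and Yoshida \cite{KY}).

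Our starting point is the version of the theory in Yoshida \cite{Y21}. Theorem 2.3 of that paper assumes non-degeneracy of a key index $\chi_0$ and of the information $\Gamma$, together with four moment bounds. These concern the score, the error in the uniform law of large numbers, the oscillation of the observed information, and its distance from $\Gamma$. When all moments exist, every $L$ is available. When only finitely many exist, for instance when $P[\chi_0\le t]$ decays like a fixed power of $t$, the size of $L$ decides which risks can be approximated. To our knowledge, the best $L$ has not been determined.

We determine it here, for every order of smoothness (Theorems \ref{thm:main} and \ref{thm:opt}). Two special cases show the gain. Suppose first that the field is smooth, the law of large numbers has the usual rate, and all the required moments exist, except that we only know $P[\chi_0\le t]=O(t^M)$. Then every $L<M$ is admissible, whereas the conditions of \cite{Y21} require $L<(\sqrt2-1)M$. Suppose next that the limit is deterministic, and that the score, the normalized error and the $s$-th derivative have $M$ moments, where $s\ge3$. Then the best exponent is $M(s-2)/(s-1)$, again against $(\sqrt2-1)M$.

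The inequality is also stronger in form. It bounds the quasi-likelihood ratio on both sides by $\exp(-(1\pm\eta)\bbK_T)$, where $\bbK_T$ is the rescaled limit contrast. The fourth moment bound of \cite{Y21} turns out to be superfluous. Derivatives are replaced by a condition on finite differences, and comparability of the eigenvalues of the scaling matrix is avoided by stating the law of large numbers direction by direction.

For the quasi-Bayesian estimator, Theorem 2.9 of \cite{Y21} gives convergence of the $p$-th moment if $L>(p+1)\vee2$ and the field satisfies a local moment bound of order higher than the dimension. For $p>1$, Ogihara \cite[Theorem 2]{Ogi} avoids the loss of one moment, and treats general loss functions, under a polynomial tail bound on the local infimum of the quasi-log likelihood ratio. We show that $L>p$ and a logarithmic moment of $\Gamma$ suffice. We also find the exact exponent as a function of the order of that logarithmic moment.

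Several ingredients are classical. Summation over dyadic shells is the peeling device (van der Vaart and Wellner \cite[Section 3.2]{VW}), used for convergence of moments by Nishiyama \cite{Nis} and by Negri and Nishiyama \cite{NN}. There a modulus of the centered field is assumed at all scales. Bounds in ratio form are familiar for empirical processes (Gin\'e and Koltchinskii \cite{GK}), and Spokoiny \cite{Spo} brackets a quasi-log likelihood locally under exponential moment conditions. The separation of a local and a global region comes from \cite{Y11}. Our proof differs in two respects. The boundary between the regions depends on the probability level instead of the sample size. Moreover, the global estimate is carried into the local region along rays, by differences of the kind used in Richardson extrapolation and in Marchaud's inequality (see \cite{DL} for the latter).

\section{A sharp QLA in non-ergodic statistics}
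Let $\Theta\subset\bbR^\sfp$ be bounded and open, and let $\theta^*\in\Theta$. Fix $\delta_0\in(0,1]$ such that the ball $B_0=\{|\theta-\theta^*|\le\delta_0\}$ lies in $\Theta$. For $T$ in an unbounded set $\bbT\subset[0,\infty)$, let $\bbH_T$ be a random field on a probability space $(\Omega,\mathcal F,P)$, with continuous paths on $\overline\Theta$. Let $a_T$ be deterministic invertible matrices with $a_T\to0$ as $T\to\infty$. Matrices and multilinear forms carry the operator norm, and $\star$ denotes transposition. As in \cite{Y21}, put
\[
\bbU_T=\{u;\ \theta^*+a_Tu\in\Theta\},\qquad \bbV_T(r)=\{u\in\bbU_T;\ |u|\ge r\},
\]
\[
\bbZ_T(u)=\exp\big(\bbH_T(\theta^*+a_Tu)-\bbH_T(\theta^*)\big).
\]
We compare $-\log\bbZ_T$ with a continuous random field $\bbK_T$ on $\bbU_T$ that is positive off the origin. Define
\[
\bbF_T=\log\bbZ_T+\bbK_T,\qquad
\chi_T(\delta)=\inf_{u\in\bbU_T,\ 0<|a_Tu|\le\delta}\frac{\bbK_T(u)}{|u|^2},\qquad
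\mathsf b_T(u)=\frac{|u|^2}{|a_Tu|^2}.
\]
The key index is $\chi_T=\chi_T(\infty)$. The number $\mathsf b_T(u)$ is the rate at which information grows in the direction $u$.

Fix a function $\psi:[1,\infty)\to(0,1]$ such that $\psi(1)=1$ and $x\psi(x)$ is non-increasing. A family $(V_i)$ of non-negative random variables is {\it of order} $m\ge0$ if, for some constant $C$,
\[
P[V_i>Cx^m]\le C\psi(x)\qquad\text{for all $i$ and all $x\ge1$.}
\]
The principal case is $\psi(x)=1/x$, where a family bounded in $L^M$ is of order $1/M$. For $\psi(x)=e^{1-x}$, order $1/2$ means sub-Gaussian tails. A family of order $m$ is bounded in $L^q$ whenever $qm<1$, and so it is tight. By Fatou's lemma, lower limits of sequences from the family again form a family of order $m$.

The parameters of the theory are
\[
0<\alpha<1,\quad 0<\ep\le\tfrac12,\quad \nu>0,\quad m_0,m_1,m_2,m_3\ge0,\quad 0\le\ell\le m_0,
\]
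where the $m_i$ are not all zero. Set $d=(\ell+m_3)/\nu$ and
\begin{equation}\label{eq:mu}
\mu=\max\bigg\{\ell+m_1,\ \ \frac{1-\alpha}{\alpha}\,d,\ \ \frac{m_0+m_2}{2\ep}+\frac{1-\ep}{\ep}\,d\bigg\}.
\end{equation}
Then $\mu>0$ and $\mu\ge m_0$. The number $2+\nu$ plays the role of smoothness. Write $2+\nu=k+\kappa$ with an integer $k\ge2$ and $\kappa\in(0,1]$, and let
\[
(SF)(u)=F(u/2),\qquad \cald=\prod_{j=2}^k(I-2^jS).
\]
The operator $\cald$ annihilates homogeneous polynomials of degrees $2,\dots,k$. For $\nu\le1$ it is simply $\cald F(u)=F(u)-4F(u/2)$.

\begin{description}
\item[{[A1]}] (i) $(\chi_T^{-1})_T$ is of order $m_0$.

(ii) For some $c>0$,
\[
P\big[\chi_T(cx^{-d})<cx^{-\ell}\big]\le c^{-1}\psi(x)\qquad(T\in\bbT,\ x\ge1).
\]
\item[{[A2]}] The following variables are of order $m_2$, an empty supremum being zero:
\[
V_T=\sup\Big\{\mathsf b_T(u)^{\ep-1}|\bbF_T(u)|;\ u\in\bbU_T\setminus\{0\},\ |a_Tu|\ge\mathsf b_T(u)^{-\alpha/2}\Big\}.
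\]
\item[{[A3]}] There are families $(\xi_T(r))_{T\in\bbT,\,r\ge1}$ of order $m_1$ and $(\zeta_T(\delta))_{T\in\bbT,\,0<\delta\le\delta_0}$ of order $m_3$ such that
\[
|\cald\bbF_T(u)|\le\xi_T(r)\,r+\zeta_T(\delta)\,\delta^\nu|u|^2
\qquad(|u|\le r,\ |a_Tu|\le\delta).
\]
\end{description}

\begin{remark}
If $\ell=m_0$, then [A1] (ii) follows from [A1] (i). It serves only to record that the local index may be less degenerate than the global one. Condition [A2] is a uniform law of large numbers with a rate. If it holds without the restriction on $|a_Tu|$, we may take $\alpha=\ep$, and the middle term of (\ref{eq:mu}) can be dropped. For smooth fields, [A3] will follow from Taylor's formula. It also holds, with $\zeta_T=0$, if $r^{-1}\sup_{|u|\le r}|\bbF_T(u)|$ is of order $m_1$. This is the usual kind of assumption for non-differentiable contrasts.
\end{remark}

The following lemma carries an estimate towards the origin.

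\begin{lemma}\label{lem:ray}
Let $n\ge k-1$, $u\ne0$ and $u_i=2^iu$. Put $c_k=\prod_{j=1}^{k-2}(1+2^j)$. Every real function $F$ on $\{u_0,\dots,u_n\}$ satisfies
\[
\frac{|F(u)|}{|u|^2}\le c_k\max_{n-k+2\le i\le n}\frac{|F(u_i)|}{|u_i|^2}
+\sum_{i=k-1}^n\frac{|\cald F(u_i)|}{|u_i|^2}.
\]
\end{lemma}
\begin{proof}
Let $g_i^{(0)}=F(u_i)/|u_i|^2$. For $1\le j\le k-2$ and $j\le i\le n$, let
$g_i^{(j)}=g_i^{(j-1)}-2^jg_{i-1}^{(j-1)}$. Since $|u_i|^2=4|u_{i-1}|^2$, this step corresponds to the factor $I-2^{j+2}S$ of $\cald$. The remaining factor $I-4S$ gives
\[
\cald F(u_i)/|u_i|^2=g_i^{(k-2)}-g_{i-1}^{(k-2)}\qquad(k-1\le i\le n).
\]
Write $G_j=\max_{j\le i\le n}|g_i^{(j)}|$. Telescoping yields
\[
G_{k-2}\le|g_n^{(k-2)}|+\sum_{i=k-1}^n|\cald F(u_i)|/|u_i|^2.
\]
For $j\ge1$ we have
\[
|g_{i-1}^{(j-1)}|=2^{-j}|g_i^{(j-1)}-g_i^{(j)}|\le|g_i^{(j-1)}|\vee G_j.
\]
Downward induction on $i$ gives $G_{j-1}\le|g_n^{(j-1)}|\vee G_j$. Finally, $|g_n^{(j)}|\le c_k\max_{n-k+2\le i\le n}|g_i^{(0)}|$ for every $j\le k-2$. Combining these estimates bounds $G_0$ as required.
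\end{proof}

Our main result is the following large deviation inequality.

\begin{theorem}\label{thm:main}
Suppose {\rm[A1]--[A3]}, and let $\eta\in(0,1)$. There is a constant $C$ such that, for every $T\in\bbT$ and $x\ge1$, outside an event of probability at most $C\psi(x)$,
\begin{equation}\label{eq:two}
e^{-(1+\eta)\bbK_T(u)}\le\bbZ_T(u)\le e^{-(1-\eta)\bbK_T(u)}
\end{equation}
for all $u\in\bbV_T(Cx^\mu)$. In particular, there is a constant $C'$ such that
\begin{equation}\label{eq:pld}
P\big[\text{{\rm(\ref{eq:two})} fails for some }u\in\bbV_T(r)\big]\le C'r^{-1/\mu}
\qquad(T\in\bbT,\ r>0).
\end{equation}
\end{theorem}
\begin{proof}
Put $\delta=\sigma x^{-d}$ and $r=Ax^\mu$. We shall choose $\sigma\in(0,c\wedge\delta_0]$ first and $A\ge1$ afterwards. The constants $C_1,C_2,C_3$ below do not depend on $\sigma,A,x,T$. Consider the event on which
\begin{equation}\label{eq:good1}
\chi_T\ge C_1^{-1}x^{-m_0},\qquad\chi_T(\delta)\ge C_1^{-1}x^{-\ell},\qquad V_T\le C_1x^{m_2},
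\end{equation}
and, for all integers $j\ge0$,
\begin{equation}\label{eq:good2}
\xi_T(2^jr)\le C_12^{j/2}x^{m_1},\qquad\zeta_T(2^{-j}\delta)\le C_12^{j\nu/2}x^{m_3}.
\end{equation}
Take $\gamma>0$ with $\gamma m_1\le1/2$ and $\gamma m_3\le\nu/2$. For (\ref{eq:good2}), apply the definition of order at the level $2^{j\gamma}x$, and use $\psi(2^{j\gamma}x)\le2^{-j\gamma}\psi(x)$. Summing over $j$ shows that, for a suitable $C_1$, the complement of our event has probability at most $C_2\psi(x)$. We work on this event and let $u\in\bbV_T(r)$.

Suppose first that $|a_Tu|\ge2^{1-k}\delta$. Since $\alpha\mu\ge(1-\alpha)d$,
\[
|a_Tu|\,\mathsf b_T(u)^{\alpha/2}=|a_Tu|^{1-\alpha}|u|^\alpha\ge(2^{1-k}\sigma)^{1-\alpha}A^\alpha\ge1
\]
if $A$ is large. Thus [A2] applies to $u$. Since $2\ep\mu\ge m_0+m_2+2(1-\ep)d$,
\[
\frac{|\bbF_T(u)|}{|u|^2}\le V_T|u|^{-2\ep}|a_Tu|^{-2(1-\ep)}
\le C_1A^{-2\ep}(2^{1-k}\sigma)^{-2(1-\ep)}x^{-m_0}.
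\]
Hence, if $A$ is large enough in terms of $\sigma$ and $\eta$,
\begin{equation}\label{eq:outer}
\frac{|\bbF_T(u)|}{|u|^2}\le\frac{\eta\chi_T}{2c_k}
\qquad\big(u\in\bbV_T(r),\ |a_Tu|\ge2^{1-k}\delta\big).
\end{equation}
In particular $|\bbF_T(u)|\le\eta\bbK_T(u)$ for these $u$.

Suppose next that $|a_Tu|<2^{1-k}\delta$. Let $u_i=2^iu$, and let $n$ be the largest integer with $|a_Tu_n|\le\delta$. Then $n\ge k-1$ and $u_0,\dots,u_n\in\bbV_T(r)$. Since $|a_Tu_n|>\delta/2$, the estimate (\ref{eq:outer}) applies to $u_{n-k+2},\dots,u_n$. Choose an integer $j\ge0$ with $2^{j-1}r\le|u|\le2^jr$. For $i\le n$, apply [A3] to $u_i$ with the radii $2^{i+j}r$ and $2^{i-n}\delta$. By (\ref{eq:good2}),
\[
\frac{|\cald\bbF_T(u_i)|}{|u_i|^2}
\le4C_12^{-(i+j)/2}\frac{x^{m_1}}{r}+C_12^{-(n-i)\nu/2}x^{m_3}\delta^\nu.
\]
Both terms are summable in $i$. Using $\mu\ge\ell+m_1$ and $\nu d=\ell+m_3$, we get
\[
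\sum_{i=k-1}^n\frac{|\cald\bbF_T(u_i)|}{|u_i|^2}
\le C_3(A^{-1}+\sigma^\nu)x^{-\ell}\le\frac\eta2\chi_T(\delta),
\]
provided that $\sigma^\nu$ and $A^{-1}$ are at most $\eta/(4C_1C_3)$. Fix $\sigma$ accordingly, and then fix $A$ satisfying all the requirements above. Lemma \ref{lem:ray} gives
\[
\frac{|\bbF_T(u)|}{|u|^2}\le\frac\eta2\chi_T+\frac\eta2\chi_T(\delta)\le\eta\frac{\bbK_T(u)}{|u|^2}.
\]
This proves (\ref{eq:two}). For (\ref{eq:pld}) with $r\ge C$, take $x=(r/C)^{1/\mu}$ and use $\psi(x)\le1/x$. Smaller $r$ are covered by enlarging $C'$.
\end{proof}

For $\psi(x)=e^{1-x}$, the same choice of $x$ gives the bound $C'\exp(-c'r^{1/\mu})$ in (\ref{eq:pld}). We shall often use the following consequence of Theorem \ref{thm:main} and [A1] (i). For some $C$, outside an event of probability at most $C\psi(x)$,
\begin{equation}\label{eq:gauss}
\bbZ_T(u)\le\exp\big(-C^{-1}x^{-m_0}|u|^2\big)\qquad\big(u\in\bbV_T(Cx^\mu)\big).
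\end{equation}

We now turn to differentiable fields. Let $b_T=\lambda_{\min}(a_T^\star a_T)^{-1}$ and $A_T=b_T^{1/2}a_T$. When the derivatives exist, write
\[
\Delta_T=\partial_\theta\bbH_T(\theta^*)a_T,\qquad
\Gamma_T=-a_T^\star\partial_\theta^2\bbH_T(\theta^*)a_T.
\]
Let $\bbY_T(\theta)=b_T^{-1}\{\bbH_T(\theta)-\bbH_T(\theta^*)\}$, and let $\bbY$ be a continuous random field on $\Theta$ with $\bbY(\theta^*)=0$.

\begin{description}
\item[{[C1]}] $|A_T|^2\le C_0$ for a constant $C_0$. Moreover $\bbY(\theta)\le-\chi_0|\theta-\theta^*|^2$ on $\Theta$, where $\chi_0$ is a positive random variable and $\chi_0^{-1}$ is of order $m_0$.
\item[{[C2]}] $\bbH_T$ is of class $C^k$ near $B_0$, and the following hold.

(i) $|\Delta_T|$ is of order $m_1$.

(ii) $b_T^\ep\sup\{|\bbY_T(\theta)-\bbY(\theta)|;\ \theta\in\Theta,\ |\theta-\theta^*|\ge b_T^{-\alpha/2}\}$ is of order $m_2$.

(iii) The following family, indexed by $T\in\bbT$ and $\delta\in(0,\delta_0]$, is of order $m_3$:
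\[
w_T(\delta)=\delta^{-\kappa}\sup_{|h|\le\delta}\big|\partial_\theta^k\bbY_T(\theta^*+h)-\partial_\theta^k\bbY_T(\theta^*)\big|.
\]
\end{description}

\begin{proposition}\label{prop:smooth}
Suppose {\rm[C1]} and {\rm[C2]}, and let $\bbK_T(u)=-b_T\bbY(\theta^*+a_Tu)$.
\begin{description}
\item[(a)] {\rm[A1] (i), [A2]} and {\rm[A3]} hold, and $\chi_T\ge\chi_0$.
\item[(b)] If $A_T$ converges, then $\Gamma_T$ converges in probability. Whenever $\Gamma_T\to^p\Gamma$, we have $\lambda_{\min}(\Gamma)\ge2\chi_0$ a.s., and
\begin{equation}\label{eq:laq}
\varrho_T(R):=\sup_{|u|\le R}\Big|\log\bbZ_T(u)-\Delta_T[u]+\tfrac12\Gamma[u^{\otimes2}]\Big|\to^p0\qquad(R>0).
\end{equation}
\item[(c)] If $\nu\le1$, $\Gamma_T\to^p\Gamma$ and $\lambda_{\min}(\Gamma)^{-1}$ is of order $\ell$, then {\rm[A1] (ii)} holds.
\end{description}
\end{proposition}
\begin{proof}
(a) We have $|u|^2\le|A_Tu|^2\le C_0|u|^2$. Hence $b_T\to\infty$, $\chi_T\ge\chi_0$ and $C_0^{-1}b_T\le\mathsf b_T(u)\le b_T$. This gives [A1] (i) and [A2].

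Let $Q_T(h)$ be the sum of the terms of degrees $2,\dots,k$ in the Taylor expansion of $\bbY_T(\theta^*+h)$. For $|h|\le\delta\le\delta_0$,
\begin{equation}\label{eq:taylor}
\big|\bbY_T(\theta^*+h)-b_T^{-1/2}\Delta_T[A_T^{-1}h]-Q_T(h)\big|\le w_T(\delta)\delta^\nu|h|^2.
\end{equation}
For fixed $\delta$, [C2] (i) and (ii) therefore imply, as $T,T'\to\infty$,
\[
\sup_{\delta/2\le|h|\le\delta}|Q_T(h)-Q_{T'}(h)|
\le\big(w_T(\delta)+w_{T'}(\delta)\big)\delta^{k+\kappa}+o_p(1).
\]
By scaling and equivalence of norms, the coefficients of a polynomial of degree at most $k$ are bounded by $C\delta^{-k}$ times its supremum on this annulus. Those of $Q_T-Q_{T'}$ are thus bounded by $C(w_T(\delta)+w_{T'}(\delta))\delta^\kappa+o_p(1)$. The family $(w_T(\delta))_{T,\delta}$ is tight and $\delta$ is arbitrary, so $Q_T$ is Cauchy in probability. Let $Q$ be its limit.

Choose $T_n\to\infty$ such that $A_{T_n}$ converges to a matrix $A_\infty$ and the following hold a.s.: $Q_{T_n}\to Q$, $b_{T_n}^{-1/2}\Delta_{T_n}\to0$, and $\bbY_{T_n}\to\bbY$ at every point of $\Theta$. The last requirement can be met by [C2] (ii). The family $w(\delta)=\liminf_nw_{T_n}(\delta)$ is of order $m_3$, and (\ref{eq:taylor}) gives
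\begin{equation}\label{eq:taylorY}
|\bbY(\theta^*+h)-Q(h)|\le w(\delta)\delta^\nu|h|^2\qquad(|h|\le\delta\le\delta_0).
\end{equation}
So for $|a_Tu|\le\delta$, the field $\bbF_T(u)$ differs from $\Delta_T[u]+b_T\{Q_T(a_Tu)-Q(a_Tu)\}$ by at most $C_0(w_T(\delta)+w(\delta))\delta^\nu|u|^2$. The operator $\cald$ annihilates the term in braces. Hence [A3] holds with $\xi_T(r)=C|\Delta_T|$ and $\zeta_T(\delta)=C(w_T(\delta)+w(\delta))$.

(b) Write the quadratic part of $Q$ as $-\frac12J[h^{\otimes2}]$. We have shown that $-\partial_\theta^2\bbY_T(\theta^*)\to^pJ$. Since $\Gamma_T=-A_T^\star\partial_\theta^2\bbY_T(\theta^*)A_T$, the first assertion follows, and any limit $\Gamma$ equals $A_\infty^\star JA_\infty$ a.s. By (\ref{eq:taylorY}), for each unit vector $e$,
\begin{equation}\label{eq:J}
-2\delta^{-2}\bbY(\theta^*+\delta e)\to^pJ[e^{\otimes2}]\qquad(\delta\downarrow0).
\end{equation}
Taking $e$ in a countable dense set, we obtain $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(J)\ge2\chi_0$ a.s. Finally, multiply (\ref{eq:taylor}) by $b_T$ and take $h=a_Tu$ and $\delta=R(C_0/b_T)^{1/2}$. On $|u|\le R$, the terms of degree at least three are $O_p(b_T^{-1/2})$ and the remainder is $O_p(b_T^{-\nu/2})$. This proves (\ref{eq:laq}).

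(c) Now $Q$ is quadratic, and (\ref{eq:taylorY}) yields
\[
\chi_T(\delta)\ge(2C_0)^{-1}\lambda_{\min}(\Gamma)-w(\delta)\delta^\nu.
\]
Take $\delta=cx^{-d}$. Outside an event of probability at most $C\psi(x)$, the right-hand side is at least $(C^{-1}-Cc^\nu)x^{-\ell}$, with $C$ independent of $c$. It remains to choose $c$ small.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:main} contains Theorem 2.3 of \cite{Y21}. Conditions [S1]--[S3] there involve parameters $L,\alpha,\beta_1,\beta_2,\rho_1,\rho_2$ and $\beta=\alpha/(1-\alpha)$. For small $\delta_0$, they imply [C1] and [C2] with $\psi(x)=1/x$, $\nu=1$, $\ep=\frac12-\beta_2>\alpha$ and
\[
m_0=\frac{\rho_2-2\alpha}L,\quad m_1=\frac{1-\rho_1}L,\quad
m_2=\frac{2\ep-\rho_2}L,\quad m_3=\frac{\beta-\rho_1}L.
\]
They also imply the assumptions of Proposition \ref{prop:smooth} (c) with $\ell=m_0\wedge(\rho_1/L)$. Here [S3] (iv), the moment bound on $b_T^{\beta_1}|\Gamma_T-\Gamma|$, is used only through $\Gamma_T\to^p\Gamma$. Since $d\le\beta/L$, the first two terms in (\ref{eq:mu}) are at most $1/L$, and the third is at most
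\[
\frac1L\bigg(1-\frac{\beta(\ep-\alpha)}{\ep}\bigg)<\frac1L.
\]
Therefore, outside an event of probability $O(r^{-L})$,
\[
\log\bbZ_T(u)\le-\tfrac12\chi_0|u|^2\le-\tfrac12r^{2-\rho_2+2\alpha}\qquad(u\in\bbV_T(r)).
\]
The bound in \cite{Y21} is $-\frac12r^{2-(\rho_1\vee\rho_2)}$.
\end{remark}

For the limit theorems we add the LAQ property. Let $\calg\subset\mathcal F$ be a $\sigma$-field.

\begin{description}
\item[{[Q]}] The convergence (\ref{eq:laq}) holds for some random vectors $\Delta_T$ and some $\calg$-measurable, a.s.\ positive-definite symmetric matrix $\Gamma$. There is a random vector $\Delta$, on an extension of the probability space, such that $(\Delta_T,\Psi)\to^d(\Delta,\Psi)$ for every $\calg$-measurable random vector $\Psi$.
\end{description}

The second requirement is $\calg$-stable convergence of $\Delta_T$. Write
\[
\hat u=\Gamma^{-1}\Delta,\qquad v_T=\Gamma^{-1}\Delta_T,\qquad
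\hat\bbZ_T(u)=\exp\big(\Delta_T[u]-\tfrac12\Gamma[u^{\otimes2}]\big).
\]
We say that $u_T$ {\it converges to $\hat u$ with moments of degree $p$} if $E[f(u_T)\Phi]\to E[f(\hat u)\Phi]$ for every bounded $\calg$-measurable $\Phi$ and every continuous $f$ with $f(u)=O(|u|^p)$ at infinity.

A quasi-maximum likelihood estimator (QMLE) $\hat\theta_T^M$ is any measurable maximizer of $\bbH_T$ on $\overline\Theta$. Let $\hat u_T^M=a_T^{-1}(\hat\theta_T^M-\theta^*)$.

\begin{theorem}\label{thm:M}
Under {\rm[A1]--[A3]}, the family $(|\hat u_T^M|)_T$ is of order $\mu$. If {\rm[Q]} also holds, then $\hat u_T^M-\Gamma^{-1}\Delta_T\to^p0$, and $\hat u_T^M$ converges to $\hat u$ with moments of every degree $p<1/\mu$.
\end{theorem}
\begin{proof}
Since $\bbZ_T(\hat u_T^M)\ge1$, the bound (\ref{eq:gauss}) and continuity up to the boundary force $|\hat u_T^M|\le Cx^\mu$. This is the first assertion. Under [Q], both $\hat u_T^M$ and $v_T$ are $O_p(1)$. If both lie in $\{|u|\le R\}$ and $T$ is large, then
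\[
\tfrac12\lambda_{\min}(\Gamma)|\hat u_T^M-v_T|^2
\le\log\hat\bbZ_T(v_T)-\log\hat\bbZ_T(\hat u_T^M)\le2\varrho_T(R).
\]
Hence $\hat u_T^M-v_T\to^p0$, and $f(\hat u_T^M)\Phi\to^df(\hat u)\Phi$. The first assertion gives uniform integrability when $p<1/\mu$.
\end{proof}

Let $\varpi$ be a continuous prior density on $\Theta$, bounded above and away from zero. The quasi-Bayesian estimator (QBE) $\hat\theta_T^B$ is the mean of the probability density proportional to $e^{\bbH_T}\varpi$. Let $\hat u_T^B=a_T^{-1}(\hat\theta_T^B-\theta^*)$ and $I_T=\int_{\bbU_T}\bbZ_T(u)du$. The tail of $\hat u_T^B$ depends on one more parameter $m_4>0$.

\begin{description}
\item[{[B]}] $(\log^+I_T^{-1})_T$ is of order $m_4$.
\end{description}
Put
\begin{equation}\label{eq:muB}
\mu_B=\max\{\mu,\ (m_0+m_4)/2\}.
\end{equation}

\begin{theorem}\label{thm:B}
Suppose {\rm[A1]--[A3]}.
\begin{description}
\item[(a)] Under {\rm[Q]}, $\hat u_T^B-\Gamma^{-1}\Delta_T\to^p0$.
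\item[(b)] Under {\rm[B]}, the family $(|\hat u_T^B|)_T$ is of order $\mu_B$.
\item[(c)] Under {\rm[Q]} and {\rm[B]}, $\hat u_T^B$ converges to $\hat u$ with moments of every degree $p<1/\mu_B$.
\end{description}
\end{theorem}
\begin{proof}
(a) Let $\tilde\bbZ_T(u)=\bbZ_T(u)\varpi(\theta^*+a_Tu)/\varpi(\theta^*)$ on $\bbU_T$, and let $\tilde\bbZ_T=0$ elsewhere. We claim that
\[
\mathcal E_T=\int(1+|u|)\,|\tilde\bbZ_T(u)-\hat\bbZ_T(u)|\,du\to^p0.
\]
For fixed $R$, the integral over $|u|\le R$ tends to zero in probability, by (\ref{eq:laq}), $\Delta_T=O_p(1)$ and the continuity of $\varpi$. Over $|u|>R$, we bound $\tilde\bbZ_T$ by (\ref{eq:gauss}), taking first $x$ and then $R$ large. The contribution of $\hat\bbZ_T$ is small with high probability for large $R$ and $T$, because $\Delta_T=O_p(1)$ and $\Gamma>0$. This proves the claim.

Now $\int(u-v_T)\hat\bbZ_T(u)du=0$ and $\int\hat\bbZ_T(u)du\ge c_\Gamma:=(2\pi)^{\sfp/2}(\det\Gamma)^{-1/2}$. On $\{\mathcal E_T<c_\Gamma\}$ we therefore have
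\[
|\hat u_T^B-v_T|\le\frac{(1+|v_T|)\mathcal E_T}{c_\Gamma-\mathcal E_T},
\]
and (a) follows.

(b) For a suitable $C$, outside an event of probability at most $C\psi(x)$, both (\ref{eq:gauss}) and $I_T\ge\exp(-Cx^{m_4})$ hold. Let $t=x^{-m_0}/(2C)$ and $R=2Cx^{\mu_B}$. Then $R\ge Cx^\mu$ and $tR^2\ge2Cx^{m_4}$. Splitting the posterior mean at $|u|=R$ gives
\begin{align*}
|\hat u_T^B|&\le R+\frac{\sup\varpi}{\inf\varpi}\,I_T^{-1}e^{-tR^2}\int|u|e^{-t|u|^2}du\\
&\le R+C'x^{m_0(\sfp+1)/2}\exp(-Cx^{m_4}).
\end{align*}
The last term is bounded in $x\ge1$, since $m_4>0$.

(c) This follows from (a) and (b) as in the proof of Theorem \ref{thm:M}.
\end{proof}

\begin{remark}\label{rem:B}
Let $\psi(x)=1/x$, and restrict $\bbT$ to large $T$. Here are two ways to verify [B].

(i) Suppose that $P[\log\bbZ_T(u)<-1]\le C|u|^q$ for $|u|\le\delta$, with some $q,\delta>0$. Let $t\le\delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-2Ct^q$ we have $\bbZ_T\ge e^{-1}$ on at least half of the ball $\{|u|\le t\}$, and then $I_T\ge ct^\sfp$. Taking $t=\delta x^{-1/q}$ proves [B] for every $m_4>0$. Small $m_4$ gives $\mu_B=\mu$. (Compare Lemma 2 of \cite{Y11}, which bounds $E[I_T^{-1}]$.) Thus, in Theorem 2.9 (II) of \cite{Y21}, the assumption $E|\log\bbZ_T(u)|^q\le c_0|u|^q$ is needed only for some $q>0$ instead of $q>\sfp$, and $L>(p+1)\vee2$ can be replaced by $L>p$.

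(ii) Suppose that $\bbH_T$ is of class $C^2$, and let $G_T=1+\sup_{|u|\le1}|\partial_u^2\log\bbZ_T(u)|$. Then $\log\bbZ_T\ge-1/2$ on the half of the ball $\{|u|\le G_T^{-1/2}\}$ where the linear Taylor term is non-negative. Hence
\[
\log^+I_T^{-1}\le C+(\sfp/2)\log G_T.
\]
Under [S1]--[S3] of \cite{Y21}, $(G_T-|\Gamma|)^+$ is bounded in some $L^q$, and $m_0<1/L$. So the single additional assumption $E[\{\log(1+|\Gamma|)\}^L]<\infty$ gives [B] with $m_4=1/L$, and then $\mu_B\le1/L$.
\end{remark}

In non-ergodic models, the key index is often the only variable whose moments are hard to control. For smooth fields, its exponent passes to the estimators with an arbitrarily small loss.

\begin{theorem}\label{thm:key}
Suppose that $A_T$ is bounded and convergent, that $\bbH_T$ is of class $C^\infty$ near $B_0$, and that each of
\[
|\Delta_T|,\qquad b_T^{1/2}\sup_\Theta|\bbY_T-\bbY|,\qquad\sup_{B_0}|\partial_\theta^j\bbY_T|\quad(j\ge2)
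\]
is bounded in every $L^q$, $q<\infty$. Suppose that $\bbY(\theta)\le-\chi_0|\theta-\theta^*|^2$ on $\Theta$ and that $P[\chi_0\le t]\le Ct^M$ for all $t>0$, where $M>0$. Then, with $\bbK_T$ as in Proposition \ref{prop:smooth}, the probability in {\rm(\ref{eq:pld})} is at most $C_Lr^{-L}$ for every $L<M$. If moreover the limit $\Gamma$ of $\Gamma_T$ is $\calg$-measurable and $\Delta_T$ converges $\calg$-stably, then $\hat u_T^M$ and $\hat u_T^B$ converge to $\hat u$ with moments of every degree $p<M$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:smooth} with $\psi(x)=1/x$, $\alpha=\ep=1/2$, $\ell=m_0=1/M$, $m_1=m_2=m_3=1/q$ and an integer $\nu$. Then $\mu=(M^{-1}+q^{-1})(1+\nu^{-1})$, which tends to $1/M$ as $q,\nu\to\infty$. By Remark \ref{rem:B} (ii), [B] holds for large $T$ and every $m_4>0$. Theorems \ref{thm:main}, \ref{thm:M} and \ref{thm:B} now give the result.
\end{proof}

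If $\chi_0^{-1}$ and $\lambda_{\min}(\Gamma)^{-1}$ have tail index $M$, Conditions [S1] and [S2] of \cite{Y21} require
\begin{equation}\label{eq:old}
L/M<\min\{1-2\alpha,\ \alpha/(1-\alpha)\}\le\sqrt2-1.
\end{equation}
In the other direction, $L>M$ is impossible in Theorem \ref{thm:key}. Indeed, for $\bbH_T(\theta)=T^{1/2}\theta-T\chi_0\theta^2$, $\theta^*=0$ and $a_T=T^{-1/2}$, we have $\hat u=(2\chi_0)^{-1}$.

\section{Optimality of the exponents}
We show that neither (\ref{eq:mu}) nor (\ref{eq:muB}) can be lowered, for any choice of the parameters. This is a statement about the class of fields described by the conditions; a particular model may of course have lighter tails. Write $\mu_M=\mu$.

\begin{theorem}\label{thm:opt}
Let $\psi$ and the parameters of Section 2, including $m_4$, be given, and let ${\sf A}\in\{M,B\}$. Take $\Theta=(-4,4)$, $\theta^*=0$, $\delta_0=1$, $\bbT=[1,\infty)$, $a_T=T^{-1/2}$ and the uniform prior. There are $C^\infty$ random fields $\bbH_T$ and $\bbY$ with the following properties.
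\begin{description}
\item[(a)] {\rm[C1], [C2], [A1]--[A3]} and {\rm[B]} hold, and {\rm[Q]} holds with $\Delta=0$. Moreover $\Gamma_T=\Gamma$ for all $T$, $\Gamma^{-1}$ is of order $\ell$, and the $\kappa$-H\"older constant of $\partial_\theta^k\bbY_T$ on $B_0$ is of order $m_3$. If $\alpha\ge\ep$, the supremum in {\rm[C2] (ii)} may be taken over all of $\Theta$.
\item[(b)] There are $c>0$ and $T_j\to\infty$ such that, for all large $j$,
\[
P\big[|\hat u_{T_j}^{\sf A}|\ge c\,2^{j\mu_{\sf A}}\big]\ge\tfrac12\psi(2^j).
\]
\end{description}
\end{theorem}
\begin{proof}
Let $X$ take values in $\{2^j;\ j\ge0\}$, with $P[X\ge2^j]=\psi(2^j)$. Then $P[X>x]\le\psi(x)$ and $P[X=2^j]\ge\psi(2^j)/2$. In particular $X^m$ is of order $m$. For (b), it suffices to arrange that $|\hat u_{T_j}^{\sf A}|\ge cX^{\mu_{\sf A}}$ on $\{X=2^j\}$. Put
\[
\chi=X^{-m_0},\qquad\lambda=X^{-\ell},\qquad\delta=X^{-d},
\]
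so that $\chi\le\lambda\le1$, $\delta\le1$ and $\lambda\delta^{-\nu}=X^{m_3}$. Fix an even $C^\infty$ function $\phi:\bbR\to[0,1]$ with compact support in $(-1,1)$ and with $\phi=1$ on $[-\frac12,\frac12]$. Let $[g]$ denote the $\kappa$-H\"older constant of the $k$-th derivative of $g$. It scales as $[g(\cdot/t)]=t^{-2-\nu}[g]$. We shall specify $\bbY$ and $\bbY_T$, and set $\bbH_T=T\bbY_T$.

Assume first that $\mu_{\sf A}=\mu$. Let
\[
\bbY(\theta)=-\theta^2\{\chi+\lambda\phi(\theta/\delta)\},\qquad\Gamma=2(\chi+\lambda).
\]
Then [C1] holds with $\chi_0=\chi$, and $[\bbY]\le C\lambda\delta^{-\nu}=CX^{m_3}$. On $\{X\le x\}$ we have $\chi_T(x^{-d}/2)\ge x^{-\ell}$, which gives [A1] (ii).

For large $j$ we shall choose strictly increasing times $T_j\to\infty$ and smooth functions $g_j$, with $g_j(0)=g_j''(0)=0$ and $g_j\ge0$ on $[0,\infty)$. Set $\bbY_T=\bbY+g_j$ if $T=T_j$ and $X=2^j$, and set $\bbY_T=\bbY$ otherwise. Then $\Gamma_T=\Gamma$ and $P[\Delta_T\ne0]\to0$. Also $I_T\ge\int_0^1e^{-2u^2}du$, so [B] holds. By Proposition \ref{prop:smooth}, it remains to check [C2] for the perturbation and to bound the estimators from below. In Cases 1 and 2 we put $X=2^j$ and $T=T_j$.

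\smallskip
{\it Case 1: $\mu=\ell+m_1$.} With $D=X^{m_1}$, let
\[
g_j(\theta)=T^{-1/2}D\theta\,\phi(D\theta).
\]
Then $\Delta_T=D$ and $T^\ep|g_j|\le1$. Moreover $[g_j]\le CT^{-1/2}D^{2+\nu}\le1$ if $T_j$ is large enough. So [C2] holds.

Keep $j$ fixed and let $T$ increase. The function $\log\bbZ_T(u)$ is at most $D|u|-\chi u^2$, and it equals $Du-(\chi+\lambda)u^2$ on intervals that exhaust $\bbR$. Hence both estimators tend to $D/\{2(\chi+\lambda)\}\ge X^\mu/4$; for the QBE we use dominated convergence. We choose $T_j>T_{j-1}+1$ so large that both exceed $X^\mu/5$.

\smallskip
{\it Case 2: $\mu>\ell+m_1$.} Let
\[
g_j(\theta)=8\chi\delta^2\phi(\theta/\delta-2).
\]
This function is supported in $(\delta,3\delta)$. We have $\Delta_T=0$ and $[g_j]\le C\chi\delta^{-\nu}\le CX^{m_3}$. Put $R=T^{1/2}\delta$.

If $\mu$ equals the third term of (\ref{eq:mu}), define $T_j$ by $T^\ep\chi\delta^2=X^{m_2}$. Then $T^\ep|g_j|\le8X^{m_2}$ on $\Theta$, and $R=X^\mu$. Otherwise $\mu$ equals the middle term and $\alpha<\ep$. In that case define $T_j$ by $T^{-\alpha/2}=3\delta$. Then $g_j$ vanishes on the set in [C2] (ii), and $R=3^{-1/\alpha}X^\mu$. In both situations [C2] holds, $T_j\uparrow\infty$, and $\chi R^2\to\infty$ as $j\to\infty$, because $2\mu>m_0$.

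On $[\frac32\delta,\frac52\delta]$ we have $\bbY_T\ge(8-\frac{25}4)\chi\delta^2\ge\chi\delta^2$, while $\bbY_T\le0$ outside $(\delta,3\delta)$. Thus $\hat u_T^M\ge R$.

For the QBE, let $Z^0(u)=\exp(T\bbY(T^{-1/2}u))$. This function is even, is at most one, and has integral at most $(\pi/\chi)^{1/2}$. The difference $\bbZ_T-Z^0$ is non-negative and is supported in $(R,3R)$. For large $j$, its integral $W$ satisfies
\[
W\ge R(e^{\chi R^2}-1)\ge(\chi R^2)^{3/2}\chi^{-1/2}\ge(\pi/\chi)^{1/2}.
\]
Consequently $\hat u_T^B\ge RW/\{W+(\pi/\chi)^{1/2}\}\ge R/2$.

\smallskip
{\it Case 3: ${\sf A}=B$ and $\mu_B>\mu$.} This case needs a different field. With $\Lambda=\exp(X^{m_4})$, let
\[
\bbY_T(\theta)=\bbY(\theta)=-\theta^2\big\{\chi+\Lambda\big(1-\phi(\theta-2)\big)\big\}\qquad(T\ge1).
\]
On $B_0$ this is the quadratic function $-(\chi+\Lambda)\theta^2$. Since $\bbZ_T\ge e^{-2}$ on $|u|\le\Lambda^{-1/2}$, we have $\log^+I_T^{-1}\le2+X^{m_4}/2$. All the assertions of (a) follow.

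Let $X=2^j$ and $T=T_j=X^{m_0+m_4}/25$. On $[\frac32T^{1/2},\frac52T^{1/2}]$ we have $\bbZ_T(u)=e^{-\chi u^2}\ge\Lambda^{-1/4}$. The integral of $\bbZ_T$ outside $(T^{1/2},3T^{1/2})$ is at most $(\pi/\Lambda)^{1/2}$. Hence the posterior probability of $(T^{1/2},3T^{1/2})$ tends to one as $j\to\infty$. Since $|u|\le4T^{1/2}$ on $\bbU_T$, we obtain $\hat u_T^B\ge T^{1/2}/2=X^{\mu_B}/10$ for large $j$.
\end{proof}

\begin{remark}\label{rem:opt}
(i) Let $\psi(x)=1/x$. The inequality (\ref{eq:two}) fails at any non-zero maximizer of $\bbZ_T$, so the order $r^{-1/\mu}$ in (\ref{eq:pld}) is attained. Moreover $\liminf_jE|\hat u_{T_j}^{\sf A}|^{1/\mu_{\sf A}}>0$, although $\hat u=0$. The ranges of $p$ in Theorems \ref{thm:M} and \ref{thm:B} therefore cannot even be extended to their endpoints.

(ii) For $\psi(x)=x^{-1}(1+\log x)^{-2}$, a family of order $m>0$ is bounded in $L^{1/m}$. The examples then have unbounded moments of every degree $p>1/\mu_{\sf A}$. So the exponents remain optimal when the conditions are stated as moment bounds.

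(iii) Since $\Gamma_T=\Gamma$ in the examples, no assumption on the rate of $\Gamma_T\to\Gamma$ can improve the exponents.
\end{remark}

\section{The optimal exponent in ergodic statistics}
When $\bbY$ is deterministic, three moment bounds suffice, and the two estimators have the same exponent. For simplicity, let $a_T=b_T^{-1/2}I_\sfp$. Fix an integer $s\ge3$, a number $\ep\in(0,\frac12]$ and positive numbers $M_1,M_2,M_3$.

\begin{description}
\item[{[E1]}] $\bbY$ is deterministic, and $\bbY(\theta)\le-\chi_0|\theta-\theta^*|^2$ on $\Theta$ for a constant $\chi_0>0$.
\item[{[E2]}] $\bbH_T$ is of class $C^s$ near $B_0$, and the variables
\[
|\Delta_T|,\qquad b_T^\ep\sup_\Theta|\bbY_T-\bbY|,\qquad\sup_{B_0}|\partial_\theta^s\bbY_T|
\]
are bounded in $L^{M_1}$, $L^{M_2}$ and $L^{M_3}$, respectively.
\end{description}

\begin{theorem}\label{thm:erg}
Suppose {\rm[E1]} and {\rm[E2]}, and define $L$ by
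\[
\frac1L=\max\bigg\{\frac1{M_1},\ \ \frac1{2\ep M_2}+\frac{1-\ep}{\ep(s-2)M_3}\bigg\}.
\]
\begin{description}
\item[(a)] For every $\eta\in(0,1)$ there is a constant $C$ such that
\[
P\bigg[\sup_{u\in\bbV_T(r)}\bbZ_T(u)\ge e^{-(1-\eta)\chi_0r^2}\bigg]\le\frac C{r^L}\qquad(T\in\bbT,\ r>0).
\]
\item[(b)] $\Gamma_T$ converges in probability to a deterministic positive-definite matrix $\Gamma$. Suppose in addition that $\Delta_T\to^d\Delta$. Then, for ${\sf A}\in\{M,B\}$, we have $\hat u_T^{\sf A}-\Gamma^{-1}\Delta_T\to^p0$ and
\[
E[f(\hat u_T^{\sf A})]\to E[f(\Gamma^{-1}\Delta)]
\]
for every continuous $f$ with $f(u)=O(|u|^p)$ at infinity for some $p<L$.
\end{description}
For no values of $s,\ep,M_1,M_2,M_3$ can $L$ be replaced by a larger number in {\rm(a)} or {\rm(b)}.
\end{theorem}
\begin{proof}
Conditions [C1] and [C2] hold with $\psi(x)=1/x$, $\alpha=\ep$, $\nu=s-2$, $m_0=\ell=0$ and $m_i=1/M_i$ for $i=1,2,3$. These values give $\mu=1/L$. Part (a) follows from Proposition \ref{prop:smooth} and Theorem \ref{thm:main}, applied with $\eta/2$.

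By Proposition \ref{prop:smooth} (b) and (\ref{eq:J}), the limit $\Gamma$ exists and is deterministic and positive-definite. If $\Delta_T\to^d\Delta$, then [Q] holds with the trivial $\sigma$-field.

To verify [B], let $W_T$ be one plus the sum of the three variables in [E2], and let $T$ be large. Since $\bbY$ is bounded on $B_0$, the estimate (\ref{eq:taylor}) with $\delta=\delta_0$ bounds $Q_T$ on $\{|h|\le\delta_0\}$ by $CW_T$. The coefficients of $Q_T$ then obey a bound of the same form. A second use of (\ref{eq:taylor}) gives $|\log\bbZ_T(u)|\le CW_T|u|$ for $|u|\le1$. By Markov's inequality, Remark \ref{rem:B} (i) applies with $q=M_1\wedge M_2\wedge M_3$. Theorems \ref{thm:M} and \ref{thm:B} now give (b).

The last assertion follows from Theorem \ref{thm:opt}, with the parameters above, $m_4=1/L$, and the function $\psi$ of Remark \ref{rem:opt} (ii).
\end{proof}

For $\ep=1/2$ and $M_1=M_2=M_3=M$, the exponent is $L=M(s-2)/(s-1)$. It equals $M/2$ with three derivatives and $2M/3$ with four. With $M$ moments available, Condition [U2] of \cite{Y21} imposes the restriction (\ref{eq:old}), however smooth the field is.

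\end{document}
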